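# The Resolution Limit of the Canonical Polyadic Decomposition with a Vandermonde Factor and Two Random Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generic $N\times I_2\times I_3$ tensor with a Vandermonde factor can be decomposed by linear algebra if it has at most about $\rho_*N$ terms, where $\rho_*=I_2I_3/(I_2+I_3)$. We prove that this count, applied locally, is the threshold for stability in noise. We fix $I_2,I_3$ and let $N$ grow. The generators lie within $O(1/N)$ of the unit circle and are separated by an arbitrarily small fixed fraction of a Rayleigh cell. Suppose that their local density stays below $\rho_*$ per cell by a fixed margin, and that the other factors have independent columns that do not concentrate near hyperplanes. Then, with high probability, a polynomial-time algorithm finds the number of terms and all the terms, at Gaussian noise levels up to $N^{1/2-o(1)}$ times the weakest amplitude. It estimates each generator at the rate $N^{-3/2}$ of an isolated source. Conversely, if the density exceeds $\rho_*$ by a fixed margin over $w$ cells, then every estimator that allows for damping amplifies noise exponentially in $w$, whatever the other factors are. For undamped sinusoids with $T$ snapshots and independent isotropic amplitude directions, we find the exact threshold $2T/(2T+1)$.**

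***Index Terms*—tensor, polyadic decomposition, Vandermonde matrix, Khatri-Rao product, spatial smoothing, super-resolution, blind signal separation.**

## I. Introduction

The Canonical Polyadic Decomposition (CPD) separates signals by writing a data tensor as a sum of rank-1 terms. Uniform sampling in space, time or frequency makes one factor matrix Vandermonde. Sørensen and De Lathauwer [1] showed that this structure lets linear algebra separate up to about $\rho_*N$ sources from an $N\times I_2\times I_3$ tensor, where

$$\rho_*=\frac{I_2I_3}{I_2+I_3}.\tag{1}$$

An array of $N$ sensors has only $N$ Rayleigh cells, so this result can place many sources in every cell. However, it concerns exact data, and Vandermonde matrices with such dense generators are exponentially ill conditioned. It is therefore not clear how much of the gain survives noise.

We show that all of it can survive, and that the deciding quantity is the *local* number of sources per cell. Our results are for fixed $I_2,I_3$, large $N$, and mildly damped generators separated by a fixed fraction of a cell.

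1. If the local density is at most $\rho<\rho_*$ and the other factors are random in the sense of Subsection III-A, all terms can be computed with an error within a factor $e^{O(\sqrt{\log N})}$ of the single-source rate for the weakest amplitude. For the mean squared error of the generators, on an event of high probability, the loss is only a constant (Theorem III.6).
2. If $w$ adjacent cells have density at least $\rho>\rho_*$, the noise amplification is exponential in $w$. This holds near every choice of the other factors and for every estimator in the model of [1], where the moduli of the generators are unknown (Theorem III.8).

For equispaced generators, the critical spacing is thus $1/I_2+1/I_3$ cells. The main tool is a lower bound for the smallest singular value of the Khatri-Rao product of a Vandermonde matrix and a random matrix (Theorem III.4). It holds up to the critical density, even if the random matrix has only two rows. The order of its exponent cannot be improved.

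The remainder of this section fixes the notation and the model. Section II reviews earlier work. Section III contains the new results and their proofs. Section IV treats undamped sinusoids with few snapshots, Section V discusses polarization sensitive arrays and DS-CDMA, and Section VI concludes.

### A. Notation

We write $\otimes$ and $\odot$ for the Kronecker and Khatri-Rao (columnwise Kronecker) products. Superscripts $T$, $*$, $H$ and $\dagger$ denote transpose, conjugate, conjugate transpose and pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf e_j$ is a standard basis vector. We put $\sigma_{\min}(\mathbf M)=\min_{\|\mathbf x\|=1}\|\mathbf{Mx}\|$ and $\operatorname{vol}(\mathbf M)=\det(\mathbf M^H\mathbf M)^{1/2}$. A matrix without columns has volume one.

Let $\mathbf v_K(z)=[1,z,\dots,z^{K-1}]^T$ and $\mathbf V_K=[\mathbf v_K(z_1),\dots,\mathbf v_K(z_R)]$. Angles are measured in *cells* of $2\pi/N$ radians. For nonzero $z,z'$, with the principal argument, define

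$$d(z,z')=\frac{N}{2\pi}\left|\arg(z/z')\right|,\qquad \kappa(z,z')=\frac1{1+d(z,z')^2}.$$

Then

$$|z-z'|\ge 2|zz'|^{1/2}\sin\frac{\pi d(z,z')}{N}\ge \frac{4|zz'|^{1/2}d(z,z')}{N}.\tag{2}$$

A *sector of width* $w\le N$ consists of the nonzero numbers with argument in a closed arc of $w$ cells. The annulus $\{z:|\log|z||\le\gamma/N\}$ is denoted by $\mathbb A_\gamma$.

Positive constants $C,c$, and those implicit in $O(\cdot)$ and in the word "large", may depend on the fixed parameters $I_2,I_3,J,D,\rho,\beta,\gamma,\delta,\varepsilon$ introduced below. They depend on nothing else unless stated, and they may change between occurrences.

### B. Vandermonde Structured CPD

The slices of $\mathcal X\in\mathbb C^{N\times I_2\times I_3}$ are

$$\mathbf X_k=\sum_{r=1}^R z_r^k\,\mathbf Q_r,\qquad \mathbf Q_r=\alpha_r\mathbf a_r^{(2)}\mathbf a_r^{(3)T},\qquad 0\le k<N.\tag{3}$$

Here $\alpha_r\ne0$, and the unit vectors $\mathbf a_r^{(n)}$ are the columns of $\mathbf A^{(n)}\in\mathbb C^{I_n\times R}$. The set $\mathcal D=\{(z_r,\mathbf Q_r)\}$ describes the decomposition without scaling ambiguity. We observe $\mathcal Y=\mathcal X+\mathcal E$. The error of an estimate with $R$ terms is

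$$\operatorname{err}(\widehat{\mathcal D},\mathcal D)=\min\max_r\left(N|\hat z_r-z_r|+\frac{\|\widehat{\mathbf Q}_r-\mathbf Q_r\|_F}{\|\mathbf Q_r\|_F}\right),\tag{4}$$

where the minimum is over orderings of the estimated terms. The error is infinite if the number of terms is wrong.

## II. Existing Results

### A. Spatial Smoothing and Uniqueness

Spatial smoothing [2] arranges the slices in block Hankel matrices. For $j+K+L\le N+1$, let $\mathbf H_j(\mathcal X)=[\mathbf X_{j+k+l}]_{0\le k<K,\,0\le l<L}$. Then

$$\mathbf H_j(\mathcal X)=\mathbf M_2\boldsymbol\Lambda\mathbf Z^j\mathbf M_3^T,\qquad \mathbf M_2=\mathbf V_K\odot\mathbf A^{(2)},\quad \mathbf M_3=\mathbf V_L\odot\mathbf A^{(3)},\tag{5}$$

with $\boldsymbol\Lambda=\operatorname{diag}(\alpha_r)$ and $\mathbf Z=\operatorname{diag}(z_r)$. Such Khatri-Rao products generically have full rank [3]. Combined with ESPRIT [4], this gives the following result.

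**Theorem II.1** ([1, Corollary III.3]). *If $\lceil R/I_2\rceil+\lceil R/I_3\rceil\le N$, then (3) is generically unique among Vandermonde structured decompositions and can be computed by linear algebra.*

### B. Conditioning and Resolution

The standard quantitative tool is the large sieve inequality and its lower counterpart.

**Theorem II.2** ([5], [6]). *If $|z_r|=1$ and $d(z_r,z_s)\ge\delta$ for $r\neq s$, then $\|\mathbf V_K\|^2\le K+N/\delta$ and $\sigma_{\min}(\mathbf V_K)^2\ge K-1-N/\delta$.*

Applied to both factors in (5), this requires a separation of more than two cells. Moitra [6] proved that two cells is the threshold for scalar data with worst-case amplitudes. Error bounds for ESPRIT and its multi-snapshot and smoothed versions are given in [7]–[9]. They depend on smallest singular values, or on models with separated clumps of generators. The rate $N^{-3/2}$ for well separated scalar sources is proved in [10]. The matrix-valued method of [11] resolves multiplicities, but needs distinct clusters to be separated on the Rayleigh scale or more.

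Robust rank bounds for Khatri-Rao products are known when all factors receive unstructured random perturbations [12], which destroy the Vandermonde structure. Bounds for random block Krylov matrices [13] keep that structure. They concern real generators and decay exponentially in the number of block rows.

Density conditions for exponentials go back to Beurling and Landau [14]. For exponentials with directions in $\mathbb C^J$, Barhoumi, Komornik and Mehrenberger [15] showed that the critical density can increase by at most a factor $J$, and that suitably chosen directions attain it. Local counting of parameters is also a familiar heuristic in harmonic inversion of cross-correlation matrices [16]. To our knowledge, it has not been proved that typical directions attain the full factor, or that $\rho_*$ is the stability threshold for (3).

## III. New Results on Stability

Subsection III-A states the assumptions. Subsection III-B bounds the conditioning of the Khatri-Rao products in (5). Subsection III-C uses this bound to estimate $R$ and the rank-1 terms. Subsection III-D proves the converse results.

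### A. Assumptions

Fix $\gamma\ge0$, $0<\delta\le1$, $\rho>0$ and $\beta\ge1$. The generators are deterministic, and we use three conditions.

- **(G1)** All $z_r$ lie in $\mathbb A_\gamma$.
- **(G2)** $d(z_r,z_s)\ge\delta$ for $r\ne s$.
- **(G3)** Every sector of width $w$ contains at most $\rho w+\beta$ generators.

Some separation is needed, since terms with equal generators cannot be identified individually. A separation of $1/\rho$ cells implies (G3), but (G3) also permits irregular configurations.

A random matrix with unit columns $\mathbf b_r$ is called *spread* if its columns are independent and

$$\mathbb E\,|\mathbf u^H\mathbf b_r|^{-1/2}\le D\quad\text{for all }r\text{ and all unit vectors }\mathbf u.$$

The columns need not be identically distributed. After normalization, the following are examples: standard real or complex Gaussian vectors; vectors of independent uniform phases; and arbitrary unit vectors perturbed by white complex Gaussian noise of fixed positive variance. A deterministic matrix with one row and unimodular entries is also spread.

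Under (G1) and (G2), for $K\le N$ and any $\mathbf B$ with unit columns,

$$\sup_z\sum_r\kappa(z,z_r)\le C_\delta,\qquad \|\mathbf V_K\odot\mathbf B\|\le\|\mathbf V_K\|\le C\sqrt N.\tag{6}$$

The first bound follows from (G2), and the second by summing over the rows of $\mathbf B$. For the last, expand $|z_r|^k=\sum_l (k/N)^l(N\log|z_r|)^l/l!$ and apply Theorem II.2 to each term.

### B. Conditioning

We will construct, for each source, a polynomial beamformer that almost cancels all other sources. A determinant estimate allows us to cancel all but $O(\sqrt W)$ of the sources in a window of about $W$ cells. Scalar factors cancel the exceptions, and a taper suppresses the sources outside the window. The first lemma provides the taper.

**Lemma III.1.** *Let $0<\varepsilon\le1$. For large $w\le N$ there is a polynomial $\psi$ of degree at most $\varepsilon N$, with $\psi(1)=1$, such that on $\mathbb A_\gamma$*

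$$|\psi(z)|\le e^\gamma,\qquad\text{and}\qquad |\psi(z)|\le e^{-cw}\kappa(z,1)\ \text{ if }d(z,1)\ge w.$$

*Proof:* Put $\ell=\lfloor\varepsilon we^{-2\gamma-1}\rfloor$, $h=\lfloor\varepsilon N/\ell\rfloor\ge\varepsilon N/(2\ell)$ and $\psi(z)=(h^{-1}\sum_{j<h}z^j)^\ell$. The coefficients are nonnegative and sum to one, which gives the first bound. For $x=d(z,1)\ge w$, inequality (2) gives

$$\left|\frac{z^h-1}{h(z-1)}\right|\le\frac{e^{2\gamma}N}{2hx}\le\frac{w}{ex}.$$

Hence $|\psi(z)|\le e^{-\ell}(w/x)^2\le e^{-cw}/(1+x^2)$ for large $w$. ∎

**Lemma III.2.** *Let $0<\delta_1\le1\le\beta_1$ and $m>2\beta_1$. Let $x_1<\dots<x_n$ lie in $[-m/4,m/4]$, with gaps at least $\delta_1$. Suppose that each closed interval of length $w$ contains at most $w+\beta_1$ of these points. If $\arg\zeta_k=2\pi x_k/m$ and $|\zeta_k|^{m-1}\ge e^{-\gamma}$, then*

$$\operatorname{vol}\left(m^{-1/2}[\mathbf v_m(\zeta_1),\dots,\mathbf v_m(\zeta_n)]\right)\ge e^{-Cm},$$

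*where $C$ depends only on $\beta_1,\delta_1,\gamma$.*

*Proof:* The integers $j_k=\max_{l\le k}(\lceil x_l\rceil+k-l)$ are strictly increasing. Since $k-l+1\le x_k-x_l+\beta_1$, they satisfy $x_k\le j_k\le x_k+\beta_1$. In particular they are distinct modulo $m$.

For each unused residue $j$, one of the points $j$ and $j+\delta_1/2$ has distance at least $\delta_1/4$ from every $x_k$ modulo $m$. Add that point, with a generator of modulus one. We now have $m$ points $y_j=j+u_j$, indexed modulo $m$, with $|u_j|\le\beta_1$ and separation at least $\delta_1/4$.

Let $\phi(y)=\log|2\sin(\pi y/m)|$. If $j\ne k$ have cyclic distance $\Delta$, then

$$\phi(y_j-y_k)\ge\phi(j-k)+\phi'(j-k)(u_j-u_k)-C/\Delta^2.$$

For $\Delta\ge4\beta_1$, this follows from Taylor's theorem and $|\phi''(y)|\le(\pi/2)^2\operatorname{dist}(y,m\mathbb Z)^{-2}$. For smaller $\Delta$, it follows from $\phi(y_j-y_k)-\phi(j-k)\ge\log(\delta_1/(2\pi\Delta))$ and $|\phi'(j-k)|\le\pi/2$.

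Sum over ordered pairs. The linear terms cancel because $\phi'$ is odd and $m$-periodic, and $\sum_{j\ne k}\phi(j-k)=m\log m$. The Vandermonde determinant formula and (2) now show that the completed, normalized matrix has volume at least $e^{-Cm-\gamma m/2}$. Deleting the added columns, which have norm one, cannot decrease the volume. ∎

The next lemma is the central step. It borrows three devices: decimation [17], the assignment of interlacing frequency classes to coordinate directions (compare [15]), and sparse Lagrange factors [18].

**Lemma III.3.** *Assume (G1)–(G3), let $\mathbf B\in\mathbb C^{J\times R}$ be spread, and let $(\rho/J+\varepsilon)N\le K\le N$ with $\varepsilon>0$. There is a constant $W_0$ such that the following holds for large $N$, every $r$, and every integer $W$ with $W_0\le W\le\lceil3\log N\rceil$. With probability at least $1-e^{-W}$, there is a $\mathbb C^J$-valued polynomial $\mathbf p$ of degree less than $K$ with*

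$$\begin{aligned}\mathbf p(z_r)^T\mathbf b_r&=1,\\ |\mathbf p(z_s)^T\mathbf b_s|&\le e^{-cW}\kappa(z_s,z_r)&&(s\ne r),\\ \|\mathbf p(z)\|&\le e^{C\sqrt W}\kappa(z,z_r)&&(z\in\mathbb A_\gamma).\end{aligned}\tag{7}$$

*Proof:* After a rotation we may assume $z_r>0$. Let $\mathcal J=\{s:d(z_s,z_r)\le W/4\}$ and $n=|\mathcal J|\le CW$. Put

$$q=\lfloor N/W\rfloor,\qquad m=\lceil\rho N/(Jq)\rceil.$$

Then $cW\le m\le CW$ and $q(m-1)<\rho N/J\le qm$. Let $\mathbf G$ have the columns

$$\mathbf g_s=m^{-1/2}\mathbf v_m(z_s^q)\otimes\mathbf b_s,\qquad s\in\mathcal J.$$

Their norms lie in $[e^{-\gamma},e^\gamma]$.

*Step 1: the volume of $\mathbf G$.* The points $x_s=mq\arg(z_s)/(2\pi)$ lie in $[-m/4,m/4]$ and have gaps at least $\delta\rho/J$. By (G3), an interval of length $w$ contains at most $Jw+\beta$ of them. Assign them cyclically, in increasing order, to classes $j(s)\in\{1,\dots,J\}$. Each class satisfies Lemma III.2 with $\beta_1=\beta+1$.

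Replace every $\mathbf b_s$ by $\mathbf e_{j(s)}$. The resulting matrix $\mathbf G_0$ is block diagonal up to permutations, so $\operatorname{vol}(\mathbf G_0)\ge e^{-CW}$. Let $\mathbf U$ hold an orthonormal basis of its column space.

The determinant $\det(\mathbf U^H\mathbf G)$ is linear in each $\mathbf b_s$, and its modulus is at most $\operatorname{vol}(\mathbf G)$. For any linear form $\lambda$, the spread assumption gives $\mathbb E|\lambda(\mathbf b_s)|^{-1/2}\le D|\lambda(\mathbf e_{j(s)})|^{-1/2}$. Integrating one column at a time, we obtain

$$\mathbb E\operatorname{vol}(\mathbf G)^{-1/2}\le D^n\operatorname{vol}(\mathbf G_0)^{-1/2}\le e^{CW}.$$

By Markov's inequality, with probability at least $1-e^{-W}$,

$$\operatorname{vol}(\mathbf G)\ge e^{-CW}.\tag{8}$$

The remaining steps are deterministic and assume (8).

*Step 2: cancelling all but $O(\sqrt W)$ sources.* As long as some remaining column has distance less than $e^{-\sqrt W}$ from the span of the other remaining columns, delete it. Each deletion multiplies the volume by more than $e^{\sqrt W}$, and the volume never exceeds $e^{\gamma n}$. Hence at most $C\sqrt W$ columns are deleted.

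The surviving columns, indexed by $\mathcal J'$, have a dual basis $\{\mathbf d_s\}$ with $\|\mathbf d_s\|\le e^{\sqrt W}$. Whether or not $r$ survives, we can write

$$\mathbf g_r=\mathbf g^\perp+\sum_{s\in\mathcal J'}(\mathbf d_s^H\mathbf g_r)\mathbf g_s,$$

with $\mathbf g^\perp$ orthogonal to the surviving columns. Therefore either $\|\mathbf g^\perp\|\ge e^{-\gamma}/2$, or $|\mathbf d_s^H\mathbf g_r|\ge e^{-2\gamma}/(2n)$ for some $s\in\mathcal J'$.

Rescaling $\mathbf g^\perp$ or this $\mathbf d_s$ gives a vector $\mathbf d$ with $\mathbf d^H\mathbf g_r=1$ and $\|\mathbf d\|\le e^{C\sqrt W}$. It is orthogonal to all but at most one of the surviving columns. Thus the exceptional set $\mathcal F=\{s\in\mathcal J\setminus\{r\}:\mathbf d^H\mathbf g_s\ne0\}$ has size $k\le C\sqrt W$.

Define $\mathbf f(z)^T=m^{-1/2}\mathbf d^H(\mathbf v_m(z^q)\otimes\mathbf I_J)$. This polynomial has degree less than $\rho N/J$, is bounded by $e^{C\sqrt W}$ on $\mathbb A_\gamma$, and satisfies $\mathbf f(z_s)^T\mathbf b_s=\mathbf d^H\mathbf g_s$ on $\mathcal J$.

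*Step 3: cancelling the exceptions.* Put

$$g(z)=\prod_{s\in\mathcal F}\frac{z^{h_s}-z_s^{h_s}}{z_r^{h_s}-z_s^{h_s}},\qquad h_s=\left\lfloor N\min\left\{\frac{\varepsilon}{3k},\frac1{2d(z_s,z_r)}\right\}\right\rfloor,$$

with $g=1$ if $k=0$. Its degree is at most $\varepsilon N/3$. By (2), the denominator indexed by $s$ has modulus at least $c\min\{d(z_s,z_r)/k,1\}$. By (G2), the $j$th nearest element of $\mathcal F$ is at least $\delta j/2$ cells from $z_r$. Consequently, on $\mathbb A_\gamma$,

$$|g(z)|\le\prod_{j=1}^k\frac{Ck}{j}\le(Ce)^k\le e^{C\sqrt W}.$$

*Step 4: tapering.* Take $\psi$ from Lemma III.1 with parameters $\varepsilon/3$, $2\gamma$ and $w=W/4$. The polynomial $\mathbf p(z)=\psi(z/z_r)g(z)\mathbf f(z)$ has degree less than $K$. The number $\mathbf p(z_s)^T\mathbf b_s$ equals one for $s=r$ and zero for the other $s\in\mathcal J$.

On $\mathbb A_\gamma$ we have $\|\mathbf p(z)\|\le e^{C\sqrt W}$. If $d(z,z_r)\ge W/4$, we also have $\|\mathbf p(z)\|\le e^{C\sqrt W-cW}\kappa(z,z_r)$. These bounds give (7) for large $W_0$. ∎

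**Theorem III.4.** *Assume (G1)–(G3), let $\mathbf B\in\mathbb C^{J\times R}$ be spread, and let $(\rho/J+\varepsilon)N\le K\le N$ with $\varepsilon>0$. Put $\mathbf M=\mathbf V_K\odot\mathbf B$ and let $\mathbf u_r^T$ be the $r$th row of $\mathbf M^\dagger$. For large $N$, there is an event $\Omega$ of probability at least $1-1/N$ on which*

$$\sigma_{\min}(\mathbf M)\ge\sqrt N\,e^{-C\sqrt{\log N}}.\tag{9}$$

*Moreover, for every $r$,*

$$\mathbb E\left[1_\Omega\|\mathbf u_r\|^4\right]\le C/N^2.\tag{10}$$

*Proof:* Increase $W_0$ so that $e^{-cW_0}C_\delta\le1/2$, with $c$ from (7). Let $W_r$ be the least $W\ge W_0$ for which (8) holds for source $r$. Then $\mathbb P(W_r>W)\le e^{-W}$ for $W_0\le W\le\lceil3\log N\rceil$. Let $\Omega$ be the event that all $W_r\le\lceil3\log N\rceil$. Since $R\le\rho N+\beta$, its probability is at least $1-1/N$.

On $\Omega$, choose $\mathbf p_r$ satisfying (7) at scale $W_r$. Let the rows of $\mathbf P$ hold the coefficients of these polynomials. Then $\mathbf{PM}=\mathbf I+\mathbf T$, where

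$$|t_{rs}|\le \bar t_{rs}:=e^{-cW_0}\kappa(z_r,z_s).$$

The matrix $\overline{\mathbf T}=[\bar t_{rs}]$ is deterministic and symmetric, with row sums at most $1/2$. Thus $\|\mathbf T\|\le1/2$.

By Parseval's identity, (6) and (7), the absolute sum of row $r$ of $\mathbf{PP}^H$ is at most

$$e^{C\sqrt{\log N}}C_\delta\int_0^1\kappa(e^{2\pi\mathrm i\theta},z_r)\,d\theta\le\frac{\pi C_\delta e^{C\sqrt{\log N}}}{N}.$$

This bounds $\|\mathbf P\|^2$. Since $\sigma_{\min}(\mathbf M)\ge1/(2\|\mathbf P\|)$, we obtain (9).

The matrix $(\mathbf I+\mathbf T)^{-1}\mathbf P$ is a left inverse of $\mathbf M$, and $\mathbf M^\dagger$ has the smallest row norms among all left inverses. Row $s$ of $\mathbf P$ has norm at most $CN^{-1/2}e^{C\sqrt{W_s}}$. The Neumann series therefore gives

$$\|\mathbf u_r\|\le CN^{-1/2}\sum_s\left[(\mathbf I-\overline{\mathbf T})^{-1}\right]_{rs}e^{C\sqrt{W_s}}.$$

The weights are deterministic and nonnegative, with sum at most two. The tail bound on $W_s$ gives $\mathbb E[1_\Omega e^{4C\sqrt{W_s}}]=O(1)$. Minkowski's inequality proves (10). ∎

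### C. Number of Terms and Algorithm

Let $\rho<\rho_*$ and choose

$$\varepsilon=\min\left\{\frac{1-\rho/\rho_*}{4},\frac{10^{-3}}{\pi+\gamma}\right\},\qquad h=\lfloor\varepsilon N\rfloor,$$
$$K=\lceil(\rho/I_2+\varepsilon)N\rceil,\qquad L=\lceil(\rho/I_3+\varepsilon)N\rceil.\tag{11}$$

For large $N$ we have $K+L+h\le N$, and Theorem III.4 applies to both factors in (5).

Algorithm 1 follows the smoothing, SVD and eigenvalue scheme of [1]. A shift by one sample gives eigenvalue gaps of order $1/N$. We instead average many shifts, in the spirit of beamspace ESPRIT [19], so that the eigenvalues of interest have gaps of constant size.

---

**Algorithm 1** Smoothed ESPRIT with local filters.

**Input:** $\mathcal Y$, the parameters $\rho,\gamma,\delta$, and a noise bound $\nu$.

1. Choose $K,L,h$ as in (11). Let $\mathbf U_2\boldsymbol\Sigma\mathbf U_3^T$ be the SVD of $\mathbf H_0(\mathcal Y)$, truncated to the singular values greater than $\nu$.
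2. Compute $\boldsymbol\Phi_j=\mathbf U_2^H\mathbf H_j(\mathcal Y)\mathbf U_3^*\boldsymbol\Sigma^{-1}$ for $1\le j\le h$.
3. For each $\omega$ with $\omega^N=1$, form $h^{-1}\sum_{j=1}^h\omega^{-j}\boldsymbol\Phi_j$. For each of its eigenvalues within $0.01$ of $1$, with spectral projector $\boldsymbol\Pi$, compute the candidate
$$\hat z=\omega\left(\omega^{-h}\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Phi_h)\right)^{1/h}\quad\text{(principal root)},$$
$$\widehat{\mathbf Q}=(\mathbf v_K(\hat z)^\dagger\otimes\mathbf I_{I_2})\,\mathbf U_2\boldsymbol\Pi\boldsymbol\Sigma\mathbf U_3^T\,(\mathbf v_L(\hat z)^\dagger\otimes\mathbf I_{I_3})^T.$$
4. Scan the candidates. Keep a candidate unless its generator is within $\delta/N$ of one already kept.

**Output:** the set $\widehat{\mathcal D}$ of kept pairs $(\hat z,\widehat{\mathbf Q})$.

---

The algorithm uses one SVD and $N$ eigenvalue decompositions of matrices of size $O(N)$. We first give a deterministic error bound. Write $\mathbf u_r^{(n)T}$ for the $r$th row of $\mathbf M_n^\dagger$.

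**Proposition III.5.** *Assume (G1), (G2) and $|\alpha_r|\ge1$, and let $N$ be large. Suppose that $s_n=\sigma_{\min}(\mathbf M_n)>0$ for $n=2,3$, and that $\|\mathbf H_j(\mathcal E)\|\le\nu$ for $0\le j\le h$. If $\eta=\nu/(s_2s_3)$ is at most a sufficiently small constant, then exactly $R$ singular values of $\mathbf H_0(\mathcal Y)$ exceed $\nu$, and*

$$\operatorname{err}(\widehat{\mathcal D},\mathcal D)\le C\eta,\qquad N|\hat z_r-z_r|\le C(|\xi_r|+\eta^2),\tag{12}$$

*where $\xi_r=\mathbf u_r^{(2)T}\left(\mathbf H_h(\mathcal E)-z_r^h\mathbf H_0(\mathcal E)\right)\mathbf u_r^{(3)}$.*

*Proof: Step 1: reduction to a perturbed diagonal matrix.* The matrix $\mathbf H_0(\mathcal X)$ has rank $R$, and its nonzero singular values are at least $s_2s_3$. Weyl's inequality gives the claim about $R$, as well as $\sigma_{\min}(\boldsymbol\Sigma)\ge(1-\eta)s_2s_3$.

Let $\mathbf P_n=\mathbf M_n\mathbf M_n^\dagger$. We have $(\mathbf I-\mathbf P_2)\mathbf U_2=(\mathbf I-\mathbf P_2)\mathbf H_0(\mathcal E)\mathbf U_3^*\boldsymbol\Sigma^{-1}$, and similarly for $n=3$. As the subspaces have equal dimensions, $\|\mathbf U_n\mathbf U_n^H-\mathbf P_n\|\le2\eta$.

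Put $\mathbf S_n=\mathbf U_n^H\mathbf M_n$. Then $\|\mathbf S_n^{-1}\|\le2/s_n$. Since $\mathbf S_n^{-1}\mathbf U_n^H\mathbf P_n=\mathbf M_n^\dagger$, we also have $\|\mathbf S_n^{-1}\mathbf U_n^H-\mathbf M_n^\dagger\|\le4\eta/s_n$. It follows that

$$\mathbf U_2^H\mathbf H_j(\mathcal Y)\mathbf U_3^*=\mathbf S_2(\boldsymbol\Lambda\mathbf Z^j+\mathbf F_j)\mathbf S_3^T,\qquad \mathbf F_j=\mathbf M_2^\dagger\mathbf H_j(\mathcal E)\mathbf M_3^{\dagger T}+O(\eta^2)=O(\eta).$$

Set $\boldsymbol\Gamma=\boldsymbol\Lambda+\mathbf F_0$, so that $\boldsymbol\Sigma=\mathbf S_2\boldsymbol\Gamma\mathbf S_3^T$ and $\boldsymbol\Gamma^{-1}=\boldsymbol\Lambda^{-1}+O(\eta)$. Then

$$\mathbf S_2^{-1}\boldsymbol\Phi_j\mathbf S_2=\mathbf Z^j+\boldsymbol\Delta_j,\qquad \boldsymbol\Delta_j=(\mathbf F_j-\mathbf Z^j\mathbf F_0)\boldsymbol\Gamma^{-1}=O(\eta),\tag{13}$$

$$\boldsymbol\Gamma^{-1}(\mathbf Z^j+\boldsymbol\Delta_j)\boldsymbol\Gamma=\mathbf Z^j+\boldsymbol\Gamma^{-1}(\mathbf F_j-\mathbf F_0\mathbf Z^j)=\mathbf Z^j+O(\eta).\tag{14}$$

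*Step 2: eigenvalue gaps.* Fix $\omega$ and let $f(z)=h^{-1}\sum_{j=1}^h(z/\omega)^j$. Write $z\in\mathbb A_\gamma$ as $\omega e^{t/h}$, with $|\operatorname{Re}t|\le10^{-3}$ and $|\operatorname{Im}t|\le\pi h$. Put $F(t)=f(z)$.

For real $y$ we have $|F(\mathrm iy)|=|\sin(y/2)/(h\sin(y/(2h)))|$. This is at most $\pi/4$ for $4\le|y|\le\pi h$. For $1\le|y|\le4$ and large $h$ it is at most $0.96$, because $2\sin(1/2)<0.96$. Hence $|F(t)|\le0.97$ when $|\operatorname{Im}t|\ge1$.

On the rectangle $|\operatorname{Im}t|\le1$ we have $\operatorname{Re}F'\ge\frac12e^{-0.001}\cos1>\frac14$, so $|F(t)-F(t')|\ge|t-t'|/4$ there. Together with (G2), this shows that if $|f(z_r)-1|\le0.02$, then $z_r$ corresponds to a point of the rectangle and $|f(z_r)-f(z_s)|\ge c$ for all $s\ne r$.

By (13), the matrix in step 3 of the algorithm is similar to $f(\mathbf Z)+O(\eta)$. By the Bauer-Fike theorem and continuity of eigenvalues, each selected eigenvalue is simple and lies within $O(\eta)$ of such an isolated value $f(z_r)$. Conversely, for any $r$, the root $\omega$ nearest to $z_r$ gives $|f(z_r)-1|\le0.002$. So every source produces a candidate.

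*Step 3: accuracy of a candidate.* Let $\mathbf x$ and $\mathbf y$ be the right and left eigenvectors of $f(\mathbf Z)+O(\eta)$ belonging to source $r$. Because of the gap, they can be scaled so that $x_r=y_r=1$ and both equal $\mathbf e_r+O(\eta)$. Therefore

$$\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Phi_h)=\frac{\mathbf y^T(\mathbf Z^h+\boldsymbol\Delta_h)\mathbf x}{\mathbf y^T\mathbf x}=z_r^h+\frac{\xi_r}{\alpha_r}+O(\eta^2).$$

Since $z_r$ corresponds to $|\operatorname{Im}t|<1$, the principal root is the correct one. This proves the second bound in (12). As $\xi_r=O(\eta)$, it also gives $N|\hat z-z_r|=O(\eta)$.

By (14), $\mathbf y^T\boldsymbol\Gamma$ is a left eigenvector, for the same eigenvalue, of another matrix of the form $f(\mathbf Z)+O(\eta)$. Its $r$th entry is $\alpha_r+O(\eta)$, so it equals $\alpha_r(\mathbf e_r+O(\eta))^T$. Using (6), we find

$$\mathbf U_2\boldsymbol\Pi\boldsymbol\Sigma\mathbf U_3^T=\frac{(\mathbf U_2\mathbf S_2\mathbf x)(\mathbf y^T\boldsymbol\Gamma)(\mathbf U_3\mathbf S_3)^T}{\mathbf y^T\mathbf x}=\alpha_r\left(\mathbf M_2\mathbf e_r\mathbf e_r^T\mathbf M_3^T+O(\eta N)\right).$$

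Also $\|\mathbf v_K(\hat z)^\dagger\|=O(N^{-1/2})$ and $\mathbf v_K(\hat z)^\dagger\mathbf v_K(z_r)=1+O(\eta)$, and likewise for $L$. Hence $\widehat{\mathbf Q}=\mathbf Q_r+O(\eta|\alpha_r|)$.

Finally, (2) gives $|z_r-z_s|\ge2\delta/N$ for $r\ne s$. For small $\eta$, step 4 of the algorithm therefore keeps exactly one candidate per source. ∎

We say that $\mathcal E$ is *Gaussian of level $\sigma$* if it is independent of the decomposition and the real and imaginary parts of its entries form a centered Gaussian vector with covariance at most $\sigma^2\mathbf I$. It is *white* if the covariance equals $\sigma^2\mathbf I$.

**Theorem III.6.** *Assume (G1)–(G3) with $\rho<\rho_*$. Let $\mathbf A^{(2)}$ and $\mathbf A^{(3)}$ be spread, not necessarily independently of each other, and let $|\alpha_r|\ge1$. There is a constant $C$ with the following property. Let $N\ge C$, let $\mathcal E$ be Gaussian of level $\sigma\le\sqrt N e^{-C\sqrt{\log N}}$, and run Algorithm 1 with*

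$$\nu=2\sigma\sqrt{I_2I_3N\log(4I_2I_3N^2)}.$$

*Then, on an event $\Omega$ of probability at least $1-3/N$, it returns exactly $R$ terms and*

$$\operatorname{err}(\widehat{\mathcal D},\mathcal D)\le\frac{\sigma}{\sqrt N}\,e^{C\sqrt{\log N}}.\tag{15}$$

*Moreover, for every $r$,*

$$\mathbb E\left[1_\Omega|\hat z_r-z_r|^2\right]\le\frac{C\sigma^2}{N^3}.\tag{16}$$

*Proof:* Each $\mathbf H_j(\mathcal E)$ is a submatrix of $[\mathbf E_{(k+l)\bmod N}]_{0\le k,l<N}$, whose norm is $\max_{\omega^N=1}\|\sum_k\omega^k\mathbf E_k\|$. The $2NI_2I_3$ real and imaginary parts of the entries of these sums are Gaussian with variance at most $N\sigma^2$. By a union bound, all $\|\mathbf H_j(\mathcal E)\|\le\nu$ with probability at least $1-1/N$.

Let $\Omega$ be the intersection of this event with the events $\Omega_2,\Omega_3$ that Theorem III.4 provides for $\mathbf M_2,\mathbf M_3$. On $\Omega$ we have $\eta\le\sigma N^{-1/2}e^{C_0\sqrt{\log N}}$ for some constant $C_0$. If $C\ge2C_0$ and $N$ is large, then $\eta$ is small and $\eta^4\le\sigma^2/N$. Proposition III.5 gives (15).

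Given the decomposition, $\xi_r$ is a linear form in $\mathcal E$. By the Cauchy-Schwarz inequality, the coefficient of each of the $N$ slices has Frobenius norm at most $C\|\mathbf u_r^{(2)}\|\|\mathbf u_r^{(3)}\|$. Hence

$$\mathbb E[1_\Omega|\xi_r|^2]\le C\sigma^2N\,\mathbb E\left[1_{\Omega_2\cap\Omega_3}\|\mathbf u_r^{(2)}\|^2\|\mathbf u_r^{(3)}\|^2\right]\le\frac{C\sigma^2}{N},$$

where the last step uses Cauchy-Schwarz and (10). The second bound in (12) now gives (16). ∎

The rate $\sigma^2/N^3$ is the order of the Cramér-Rao bound for one sinusoid of unit amplitude [20]. No upper bound on the amplitudes is needed, so strong sources do not mask weak ones. Table I compares the spacing guaranteed by Theorem III.6 with the one obtained from Theorem II.2.

| $(I_2,I_3)$ | $(1,1)$ | $(2,2)$ | $(2,100)$ | $(4,4)$ | $(4,100)$ | $(10,10)$ |
|---|---|---|---|---|---|---|
| Theorem II.2 applied to (5) | 2 | 2 | 2 | 2 | 2 | 2 |
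| Theorem III.6 (spread factors) | 2 | **1** | **0.51** | **0.5** | **0.26** | **0.2** |

TABLE I. Spacing of the generators, in cells, above which stability is guaranteed for large $N$.

### D. Above the Critical Density

We use a version of the classical fact that a sector of width $w$ carries about $w$ degrees of freedom [14].

**Lemma III.7.** *Let $\varepsilon>0$ and let $w$ be large. For every sector of width at most $w$ there is a subspace $\mathcal S\subset\mathbb C^N$, of dimension at most $(1+\varepsilon)w$, such that $\operatorname{dist}(\mathbf v_N(z),\mathcal S)\le\sqrt Ne^{-cw}$ for all $z\in\mathbb A_\gamma$ in the sector.*

*Proof:* We may assume $w\le N$. Choose $0<\varepsilon'\le1$ with $(1+2\varepsilon')^2<1+\varepsilon$. Take $\psi$ from Lemma III.1 with parameters $\varepsilon'$ and $\varepsilon'w$, and let $n$ be its degree.

The Laurent polynomial $\chi(z)=\psi(z)\sum_{j=-n}^{N-1}z^j$ has coefficient one at the exponents $0,\dots,N-1$. Its exponents lie in a range of $N'=N+2n$ consecutive integers. Discrete Fourier inversion gives

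$$\mathbf v_N(z)=\sum_{\omega^{N'}=1}\frac{\chi(z/\omega)}{N'}\,\mathbf v_N(\omega),\qquad\frac{|\chi(z/\omega)|}{N'}\le e^\gamma|\psi(z/\omega)|.$$

Let $\mathcal S$ be spanned by the $\mathbf v_N(\omega)$ with $\omega$ within $\varepsilon'w$ cells of the sector. There are at most $(1+2\varepsilon')^2w+1$ of them. The other coefficients have total modulus at most $Ce^{-cw}$. ∎

**Theorem III.8.** *Let $\rho>\rho_*$ and let $\mathcal D$ be any decomposition satisfying (G1) and (G2). Suppose that a sector of large width $w$ contains at least $\rho w$ generators, with amplitudes $|\alpha_r|\le A$. For every $0<t\le\delta/3$ there are decompositions $\mathcal D^\pm$, with $\operatorname{err}(\mathcal D^\pm,\mathcal D)\le9t$, whose tensors satisfy*

$$\|\mathcal X^+-\mathcal X^-\|_F\le tA\sqrt N\,e^{-cw},\tag{17}$$

*while every $\widehat{\mathcal D}$ has error at least $t/16$ with respect to one of them.*

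*If $\rho>I_2I_3/(I_2+I_3-\frac12)$, this holds with the moduli of all generators left unchanged.*

*Proof:* Select $n=\lceil\rho w\rceil$ terms in the sector, and keep the others fixed. For each selected term introduce $\mathbf y_r=(y_0,y_1,\mathbf y_2,\mathbf y_3)$, where $y_0,y_1\in\mathbb C$, $\mathbf y_2\perp\mathbf a_r^{(2)}$ and $\mathbf y_3\perp\mathbf a_r^{(3)}$. These are $I_2+I_3$ complex parameters. Put

$$z_r(\mathbf y)=z_re^{y_0/N},\qquad\mathbf Q_r(\mathbf y)=\alpha_r(1+y_1)(\mathbf a_r^{(2)}+\mathbf y_2)(\mathbf a_r^{(3)}+\mathbf y_3)^T,$$

and let $|\mathbf y|=\max_r\|\mathbf y_r\|$.

Choose $\varepsilon$ with $(1+\varepsilon)\rho_*<\rho$. Apply Lemma III.7, with $\gamma+1$ in place of $\gamma$, to the sector enlarged by half a cell on each side. Split the sum of the selected terms as $\mathcal T^\parallel(\mathbf y)+\mathcal T^\perp(\mathbf y)$ by orthogonal projection on $\mathcal S\otimes\mathbb C^{I_2\times I_3}$.

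For large $w$ we have $n(I_2+I_3)>I_2I_3\dim\mathcal S$. The Borsuk-Ulam theorem states that a continuous map from the unit sphere of a finite-dimensional real normed space to a real space of smaller dimension agrees at two antipodal points. Hence $\mathcal T^\parallel(\mathbf y)=\mathcal T^\parallel(-\mathbf y)$ for some $\mathbf y$ with $|\mathbf y|=t$. Let $\mathcal D^\pm$ correspond to $\pm\mathbf y$.

The map $\mathcal T^\perp$ is holomorphic and is bounded by $8nA\sqrt Ne^{-cw}$ on the unit ball. The Schwarz lemma, applied to $s\mapsto\mathcal T^\perp(s\mathbf y/t)-\mathcal T^\perp(-s\mathbf y/t)$, gives (17) after decreasing $c$. Furthermore, $N|z_r^\pm-z_r|\le2t$ and $\|\mathbf Q_r^\pm-\mathbf Q_r\|_F\le7t|\alpha_r|$.

Now take $r$ with $\|\mathbf y_r\|=t$. The four summands in

$$\frac{\mathbf Q_r^+-\mathbf Q_r^-}{2\alpha_r}=y_1\mathbf a_r^{(2)}\mathbf a_r^{(3)T}+\mathbf y_2\mathbf a_r^{(3)T}+\mathbf a_r^{(2)}\mathbf y_3^T+y_1\mathbf y_2\mathbf y_3^T$$

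are mutually orthogonal, and $N|z_r^+-z_r^-|\ge|y_0|$. Thus

$$N|z_r^+-z_r^-|+\|\mathbf Q_r^+-\mathbf Q_r^-\|_F/|\alpha_r|\ge t.\tag{18}$$

For $s\ne r$ we have $N|z_r^+-z_s^-|\ge2\delta-4t\ge2t$. An estimate with error less than $t/16$ for both decompositions would therefore match one and the same estimated term to both $r$th terms. Since $\|\mathbf Q_r^\pm\|_F\le8|\alpha_r|$, this contradicts (18).

To keep the moduli unchanged, restrict each $y_0$ to be imaginary. The required inequality between real dimensions becomes $n(2I_2+2I_3-1)>2I_2I_3\dim\mathcal S$. Under the stronger assumption on $\rho$, it holds for small $\varepsilon$ and large $w$. ∎

In white noise of level $\sigma\ge tA\sqrt Ne^{-cw}$, the two tensors are at most one standard deviation apart. Every estimator then has error at least $t/16$ with probability at least $1/4$ under one of them. This can happen with $R$ far below the bound of Theorem II.1.

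Theorems III.6 and III.8 can be compared on the same neighborhoods. Changing a decomposition by an error $t\le1/N$ changes $\mathbf M_2$ and $\mathbf M_3$ by $O(t\sqrt{NR})=O(1)$, after adjusting column phases. By Proposition III.5, with relaxed constants, (15) therefore holds throughout such a neighborhood of a typical decomposition of density below $\rho_*$. Above $\rho_*$, every neighborhood of every decomposition suffers the loss $e^{cw}$.

The order of the exponent in (9) is also optimal.

**Proposition III.9.** *Let $1<\rho<J$, $R=\lfloor\rho N\rfloor$ and $z_r=e^{2\pi\mathrm ir/R}$. Let the columns of $\mathbf B$ be independent and uniform on the unit sphere of $\mathbb C^J$. With probability tending to one as $N\to\infty$,*

$$e^{-C\sqrt{\log N}}\le N^{-1/2}\sigma_{\min}(\mathbf V_N\odot\mathbf B)\le e^{-c\sqrt{\log N}}.$$

*Proof:* The lower bound is (9). For the upper bound we use a rare-event argument of the kind known from Lifshitz tails of random operators.

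A given set of $n$ columns lies within $e^{-n}$ of $\mathbf e_1$ with probability at least $e^{-Cn^2}$. For $n=\lfloor c_0\sqrt{\log N}\rfloor$ and small $c_0$, this is at least $N^{-1/2}$. There are $\lfloor R/n\rfloor$ disjoint sets of $n$ consecutive columns, so with probability tending to one, some set has this property.

Its generators lie in a sector of width $(1+o(1))n/\rho$. By Lemma III.7, their Vandermonde vectors are within $\sqrt Ne^{-cn}$ of a subspace of dimension less than $n$. Hence $\sigma_{\min}(\mathbf V_N\odot\mathbf B)\le\sqrt{nN}(e^{-cn}+e^{-n})$. ∎

## IV. Direction Finding with Few Snapshots

Consider $T$ snapshots of undamped sources at a uniform linear array:

$$\mathbf x_k=\sum_{r=1}^Rz_r^k\mathbf s_r\in\mathbb C^T,\qquad|z_r|=1,\qquad0\le k<N.\tag{19}$$

This is (3) with $I_2=1$ and $I_3=T$. Wax and Ziskind [21] proved almost sure identifiability for $R<2TN/(2T+1)$. The local form of their count is the exact stability threshold, even for estimators that know that the sources are undamped.

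**Corollary IV.1.** *Consider (19) with fixed $T$, large $N$, $\|\mathbf s_r\|\ge1$ and (G2).*

1. *Suppose that (G3) holds with $\rho<2T/(2T+1)$, and that the directions $\mathbf s_r/\|\mathbf s_r\|$ are independent and uniform on the unit sphere of $\mathbb C^T$. Then the conclusions of Theorem III.6, under its noise assumption, hold for a forward-backward version of Algorithm 1.*
2. *If a sector of large width $w$ contains at least $\rho w$ generators, with $\rho>2T/(2T+1)$, then the conclusion of Theorem III.8 holds with undamped $\mathcal D^\pm$.*

*Proof:* The second claim is the last part of Theorem III.8. For the first, we use forward-backward data [22]:

$$\begin{bmatrix}\mathbf x_k\\ \mathbf x_{N-1-k}^*\end{bmatrix}=\sum_rz_r^k\begin{bmatrix}\mathbf s_r\\ z_r^{1-N}\mathbf s_r^*\end{bmatrix}.$$

This is (3) with $I_2=1$ and $I_3=2T$, so $\rho_*=2T/(2T+1)$. The stacked noise is Gaussian of level $\sqrt2\sigma$.

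Let $\mathbf b_r$ be the normalized stacked vector. For a unit vector $\mathbf u$, the number $\mathbf u^H\mathbf b_r$ is a real-linear function of $\mathbf s_r/\|\mathbf s_r\|$, and $\mathbb E|\mathbf u^H\mathbf b_r|^2=1/(2T)$. Its real or imaginary part is therefore a real linear form of norm at least $1/\sqrt2$. A coordinate of a uniform point on the sphere of $\mathbb R^{2T}$ has a finite absolute moment of order $-1/2$. So the stacked factor is spread and Theorem III.6 applies. The first half of $\widehat{\mathbf Q}_r$ estimates $\mathbf s_r^T$. ∎

For one snapshot, independent uniform phases thus lower the critical spacing from the worst-case value of two cells [6] to $3/2$ cells.

## V. Polarization Sensitive Arrays and DS-CDMA

A uniform array of $N$ crossed dipoles observed over $T$ samples leads to (3) with $I_2=2$ and $I_3=T$ [1, Section V]. If the normalized polarization vectors and waveforms are spread, Theorem III.6 gives stable separation at every density below $2T/(T+2)$. For $T\ge3$, this permits an arbitrarily long run of sources with a spacing below the Rayleigh limit. By Corollary IV.1, an array with one polarization cannot do this for any fixed $T$.

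For DS-CDMA with spreading length $J$ and $T$ symbols [1, Section VI], the same assumptions give the threshold $JT/(J+T)$ users per cell. The spread assumption covers Gaussian signals and constant modulus signals with independent uniform phases. It does not cover finite alphabets such as QPSK.

## VI. Conclusion

For fixed $I_2,I_3$, separated and mildly damped generators, and spread factors, the algebraic bound of [1] becomes a sharp stability threshold when it is applied to each sector. Below $I_2I_3/(I_2+I_3)$ sources per cell, linear algebra finds all terms and estimates the generators at the single-source rate. Above that density, noise amplification is exponential in the width of the overloaded sector.

Three cases are not settled here. Our constants are not uniform in $I_2$, $I_3$ or the separation. Discrete factor distributions are not covered. Finally, if $I_2,I_3\ge2$ and the estimator knows that all generators have modulus one, our results place the threshold between $I_2I_3/(I_2+I_3)$ and $I_2I_3/(I_2+I_3-\frac12)$ without determining it.

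## References

[1] M. Sørensen and L. De Lathauwer, "Blind Signal Separation via Tensor Decomposition with Vandermonde Factor: Canonical Polyadic Decomposition," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] T. J. Shan, M. Wax, and T. Kailath, "On Spatial Smoothing for Direction-of-Arrival Estimation of Coherent Signals," *IEEE Trans. ASSP*, vol. 33, 1985.

[3] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-Sure Identifiability of Multidimensional Harmonic Retrieval," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] R. Roy and T. Kailath, "ESPRIT: Estimation of Signal Parameters via Rotational Invariance Techniques," *IEEE Trans. ASSP*, vol. 37, 1989.

[5] H. L. Montgomery and R. C. Vaughan, "The Large Sieve," *Mathematika*, vol. 20, 1973.

[6] A. Moitra, "Super-resolution, Extremal Functions and the Condition Number of Vandermonde Matrices," in *Proc. STOC*, 2015, arXiv:1408.1681.

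[7] W. Li, W. Liao, and A. Fannjiang, "Super-resolution Limit of the ESPRIT Algorithm," *IEEE Trans. Inf. Theory*, vol. 66, 2020, arXiv:1905.03782.

[8] Z. Yang, "Nonasymptotic Performance Analysis of ESPRIT and Spatial-Smoothing ESPRIT," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] W. Huang and P. Liu, "Stability Analysis of Single- and Multi-Snapshot ESPRIT," arXiv:2611.13633, 2026.

[10] Z. Ding, E. N. Epperly, L. Lin, and R. Zhang, "The ESPRIT Algorithm under High Noise: Optimal Error Scaling and Noisy Super-resolution," in *Proc. FOCS*, 2024, arXiv:2404.03885.

[11] Z. Ding, L. Lin, Y. Yang, and R. Zhang, "Quantum Filtering and Analysis of Multiplicities in Eigenvalue Spectra," arXiv:2510.07439, 2025.

[12] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed Analysis of Tensor Decompositions," in *Proc. STOC*, 2014.

[13] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does Block Size Matter in Randomized Block Krylov Low-Rank Approximation?" arXiv:2508.06486, 2025.

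[14] H. J. Landau, "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," *Acta Math.*, vol. 117, 1967.

[15] A. Barhoumi, V. Komornik, and M. Mehrenberger, "A Vectorial Ingham-Beurling Type Theorem," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 53, 2010.

[16] V. A. Mandelshtam, "Harmonic Inversion of Time Cross-Correlation Functions: The Optimal Way to Perform Quantum or Semiclassical Dynamics Calculations," *J. Chem. Phys.*, vol. 108, 1998.

[17] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of Partial Nonuniform Fourier Matrices with Clustered Nodes," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020, arXiv:1809.00658.

[18] W. Li and W. Liao, "Stable Super-resolution Limit and Smallest Singular Value of Restricted Fourier Matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021, arXiv:1709.03146.

[19] G. Xu, S. D. Silverstein, R. H. Roy, and T. Kailath, "Beamspace ESPRIT," *IEEE Trans. Signal Process.*, vol. 42, 1994.

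[20] D. C. Rife and R. R. Boorstyn, "Single-Tone Parameter Estimation from Discrete-Time Observations," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[21] M. Wax and I. Ziskind, "On Unique Localization of Multiple Sources by Passive Sensor Arrays," *IEEE Trans. ASSP*, vol. 37, 1989.

[22] S. U. Pillai and B. H. Kwon, "Forward/Backward Spatial Smoothing Techniques for Coherent Signal Identification," *IEEE Trans. ASSP*, vol. 37, 1989.
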